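# Atomic Equilibria Survive Noise: A Sharp Separation Principle for 2p0s Differential Games with One-Sided Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-player zero-sum (2p0s) differential games in which one player (P1) privately knows one of $I$ payoff types have near-optimal strategies that mix over few actions at each step. This atomic structure was derived for an opponent (P2) who sees P1's controls exactly, and its fate under noise was left open. We prove a separation principle for games with control-affine nonlinear dynamics and convex control costs: any strategy of P2 for the noiseless game can be run behind an explicit filter, with a small loss against every type. If P2 measures the $r$-th integral of P1's input in white noise of size $\sigma$, and the two controls enter additively, the worst-case loss has the exact order
$$\min\{(\sigma^2\log I)^{1/(2r+2)},\ \sigma^{2/(2r+3)}\}.$$
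For measured positions and fixed $I$, this is $\sigma^{1/3}$. We also treat coupled controls, stochastic dynamics and nonconvex costs. Finally, in Hexner's game we determine how much P1 gains from the noise with a game tree of any given size. Revealing the type at a single critical time captures a vanishing share of the available gain, and a fixed share requires exponentially many leaves.

## 1 Introduction

Solvers for imperfect-information games scale poorly with the number of actions, which makes continuous control hard for them. Ghimire et al. (2025) removed this dependence for differential games with one-sided payoff information ("2p0s1"). They showed that P1 needs at most $I$ action prototypes per step and P2 at most $I+1$, and used this to solve a 22-player football game.

Their argument needs every control of P1 to be public. A real defender sees noisy positions and never sees accelerations. Her belief then ranges over hidden states as well as types, P1 no longer knows that belief, and the dynamic programs behind the atomic structure do not apply. Her noiseless strategy cannot even be executed, since it takes P1's exact controls as input. Ghimire et al. (2025, Sec. 4, Remark 2) ask for tight upper-bounding operators that keep equilibria atomic under stochastic dynamics or observations.

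We answer this question for small noise. Our contributions are:

- **A separation principle (Thm. 4.1).** P2 can solve the noiseless game and filter afterwards. Her loss is independent of the prior and of the number of stages, and her strategy need not be continuous.
- **A tight atomic upper bound (Cors. 4.2 and 4.3, Thm. 5.1).** Under observation noise, the bound is the noiseless value computed after convexifying each type's running cost. We find its worst-case error in $\sigma$ and $I$, up to constants, for every $r$. Without the convexification, the error need not vanish with $\sigma$.
- **The size of the noisy game tree (Thm. 5.2).** In the reduced form of Hexner's game with measured positions, a tree with $N$ leaves gains order $\min\{(\sigma^2\log N)^{1/5},\sigma^{4/11}\}$ from the noise.

## 2 Related Work

**2p0s games with incomplete information.** Belief splitting is due to Aumann & Maschler (1995), and the dual game to De Meyer (1996). Cardaliaguet (2007; 2009) developed both for differential games. Recent linear-quadratic solvers (Ghimire et al., 2026; Milzman & Maity, 2026) also assume that the informed player's input to the dynamics is observed exactly.

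**Noisy monitoring.** Mertens (1998) bounds the speed of convergence of finite repeated games with signals, which have no physical state. Kyle (1985) studies an insider whose action is observed in Brownian noise, the analogue of our case $r=0$. For noisy state measurements, Yu & Yue (2025) and Guan et al. (2026) treat linear-quadratic models. We know of no earlier rate for nonlinear 2p0s1 with noisy measurements.

**Guides and online learning.** Running a simulated system beside the real one is the control-with-a-guide method of Krasovskii & Subbotin (1988). Reconstructing an unknown input online to drive such a model is due to Osipov & Kryazhimskii (1995); see also Gomoyunov & Serkov (2017). Our filter steers its guide by approachability (Blackwell, 1956) with exponential weights (Cesa-Bianchi & Lugosi, 2006). Souquière (2010) used approachability for the uninformed player under perfect monitoring. What is new here is a reconstructed input that is nearly as cheap as the true one for all types at once, obtained at the optimal rate. Our lower bounds use standard two-point testing, and App. E uses a form of the filtering identity of Duncan (1970).

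## 3 Problem Statement

Nature draws $i\in\{1,\dots,I\}$, $I\ge2$, from a public prior and tells P1. From a known initial state, the system follows $\dot x=f(x,u,v)$ on $[0,T]$. Time may be a state coordinate. P1 chooses $u\in\mathcal U$ to minimize, and P2 chooses $v\in\mathcal V$ to maximize, the expectation of
$$g_i(x_T)+\int_0^T l_i(x_t,u_t,v_t)\,dt .$$
We assume:

- **A1.** $\mathcal U$ and $\mathcal V$ are compact subsets of Euclidean spaces. $\mathcal U$ is convex and, after a translation, contains $0$.
- **A2.** $f$, $l_i$ and $g_i$ are bounded and Lipschitz, uniformly in $i$.
- **A3.** $f$ is affine in $u$, and each $l_i$ is convex in $u$.
- **A4.** An output $y$ with known initial conditions satisfies $y^{(r)}=b(x,v)+D(x)u$ for some integer $r\ge0$. Here $b$ and $D$ are bounded and Lipschitz, and $D$ has a bounded Borel left inverse $D^+$.

For deterministic dynamics, these conditions are needed only on the reachable set. A game is *separated* if each of $f,l_1,\dots,l_I$ is a function of $(x,u)$ plus a function of $(x,v)$. It is *convex-concave* if $\mathcal V$ is convex, $f$ is affine in $v$, and each $l_i$ is concave in $v$. Teams of double integrators with state-dependent gains and quadratic effort costs, as in the football model without clipping, are separated. For them, measuring the attackers' positions gives $r=2$.

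We compare three games. Throughout, $\sigma\in(0,1]$ and $B$ is a standard Brownian motion.

- In $G$, each player observes the other's past controls.
- In $G^{\rm obs}_\sigma$, P1 observes P2's past controls, and hence the state. P2 observes only the private signal $dY=y\,dt+\sigma\,dB$.
- In $G^{\rm dyn}_\sigma$, we take $f=b+Du$ and $dx=f\,dt+\sigma\Sigma\,dB$, for a constant matrix $\Sigma$ of norm at most one. Both players observe $x$, and P1 observes $v$. P2 does not observe $u$.

A strategy consists of a finite time grid, a private random seed, and Borel rules that select a control at each grid time from the seed and past observations. That control is held until the next grid time. We write $\eta=\{\eta_i\}$ and $\zeta$ for the strategies of P1 and P2. The expected cost of type $i$ is $J_i$ in $G$ and $J_i^\sigma$ in a noisy game. The upper and lower values are $V^\pm$ and $V_\sigma^\pm$.

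Ghimire et al. (2025, Thms. 4.1 and 4.2), building on Cardaliaguet (2007; 2009), give the following. If $f$ is also $C^1$ and Isaacs' condition holds, then $G$ has a value $V$. For every $\alpha>0$ it has $\alpha$-optimal strategies that mix over at most $I$ actions (P1) and $I+1$ actions (P2) at each grid time. Separated and convex-concave games satisfy Isaacs' condition. We use this result only to interpret our theorems.

Constants $C,c>0$ may depend on $T$, $r$, the dimensions and the constants in A1–A4. They never depend on $\sigma$, $I$, the prior or the strategies.

## 4 A Separation Principle for the Noisy Game

Define
$$\varepsilon_r(\sigma,I):=\min\{(\sigma^2\log I)^{1/(2r+2)},\ \sigma^{2/(2r+3)}\}.$$

**Theorem 4.1.** *Assume A1–A4 and one of the following:*

- *(a) the noisy game is $G^{\rm obs}_\sigma$, it is separated, and $\varepsilon=\varepsilon_r(\sigma,I)$;*
- *(b) the noisy game is $G^{\rm obs}_\sigma$, it is convex-concave, and $\varepsilon=\sigma^{1/(2r+1)}\log I$;*
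- *(c) the noisy game is $G^{\rm dyn}_\sigma$, and $\varepsilon=\sigma\sqrt{\log I}$.*

*Then every strategy $\zeta$ in $G$ has a counterpart $\zeta^\sigma$ in the noisy game with the following property. For each strategy $\eta$ in the noisy game, there is a strategy $\eta'$ in $G$ such that*
$$J_i^\sigma(\eta,\zeta^\sigma)\ \ge\ J_i(\eta',\zeta)-C\varepsilon\qquad\text{for all } i .$$

**The filter.** P2 simulates a virtual play $(\hat x,w,\hat v)$ of $G$. She chooses the input $w$ on P1's behalf, $\hat v$ is the response of $\zeta$ to $w$, and $\dot{\hat x}=f(\hat x,w,\hat v)$. Let $c_1,\dots,c_Q$ list the $I$ running costs and the coordinates of $f$ and $-f$. On a fine grid $(t_n)$ with steps $h_n=t_{n+1}-t_n$, put
$$c_{n,j}(\cdot)=c_j(\hat x_{t_n},\cdot,\hat v_{t_{n-1}}),$$
where $\hat v$ is a fixed element of $\mathcal V$ before time $0$. Starting from $R_0=0\in\mathbb R^Q$, step $n$ is:

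1. Set $q_n=\operatorname{softmax}(\lambda R_{n'})$, where $\lambda>0$ and $R_{n'}$ is the latest available score. Except in case (b), $n'=n$.
2. Choose $w_n\in\mathcal U$ minimizing $\sum_j q_{n,j}c_{n,j}$, and subgradients $\gamma_{n,j}$ of $c_{n,j}$ at $w_n$, such that
$$\textstyle\sum_j q_{n,j}\,\gamma_{n,j}\cdot(w_n-z)\le0\quad\text{for all }z\in\mathcal U.\tag{1}$$
3. Use $w_n$ as the virtual input on $[t_n,t_{n+1})$.
4. From a noisy reading $O_n$ of P1's integrated control, set $R_{n+1,j}=R_{n,j}+\gamma_{n,j}\cdot(h_nw_n-O_n)$.

In the real game, P2 plays $\hat v$ in cases (a) and (c), and a moving average of $\hat v$ in case (b).

**Proof sketch.** Smoothing $Y$ over a window $\delta$ reveals a moving average $\bar u$ of P1's control, in noise of intensity $s\asymp\sigma\delta^{-r}$. By convexity, $\bar u$ costs every type at most $O(\delta)$ more than $u$. By (1), $w$ costs at most $O(s\sqrt{\log I})$ more than $\bar u$, for all $c_j$ simultaneously. Since the list contains $\pm f$, the virtual state tracks the real one, although $w$ need not be close to $u$. Balancing the two errors gives the first term of $\varepsilon_r$. Estimating $\bar u$ directly gives the second. The full proof is in Apps. A and B.

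**Corollary 4.2.** *In cases (a) and (b),*
$$V^--C\varepsilon\le V_\sigma^-\le V_\sigma^+\le V^+ .$$
*In case (c), the same holds with $V^++C\sigma$ on the right. If $G$ has a value and $\eta,\zeta$ are $\alpha$-optimal in $G$, then $(\eta,\zeta^\sigma)$ is a $(2\alpha+C\varepsilon)$-Nash equilibrium of the noisy game.*

Thus P1 keeps his $I$-atomic strategy. In cases (a) and (c), P2 still mixes over $I+1$ prototypes, given the state of her filter. Under observation noise, the noiseless value is an upper bound, because garbling P2's information can only help P1.

**Corollary 4.3.** *In case (a) with $r\ge1$, drop the convexity of the $l_i$. Suppose their convex envelopes $\bar l_i$ in $u$ satisfy A2. Let $\bar V^\pm$ be the noiseless values with running costs $\bar l_i$. Then*
$$\bar V^--C\varepsilon_r(\sigma,I)\le V_\sigma^-\le V_\sigma^+\le\bar V^+ .$$

Both corollaries are proved in App. C.

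**An example.** Let $\theta\in\{0,1\}$ be uniform, $T=1$, $\mathcal U=[-1,1]$, $\mathcal V=[0,1]$, $\dot y=u$, and $l_\theta=\big||u|-\theta\big|-|v-\theta|$, with no terminal cost. Then $V=0$, because P2 can replay short-time averages of $|u|$ and P1 can replay those of $v$. After convexification, $u=0$ is free for both types, so $\bar V^+\le-1/2$. Arbitrarily small noise therefore gains P1 at least $1/2$, and the convexification in Cor. 4.3 is necessary.

## 5 Tightness and the Size of the Game Tree

### 5.1 The rate is optimal

**Theorem 5.1.** *For all $r\ge0$, $\sigma\in(0,1]$ and $I\ge2$, there is a separated game with scalar controls and at most $I$ types such that $V=0$ and, in $G^{\rm obs}_\sigma$,*
$$V_\sigma^+\le-c\,\varepsilon_r(\sigma,I).$$
*The constant $c$ and the constants in A1–A4 depend only on $r$.*

**Proof sketch.** Each type wants to follow its own oscillation, of amplitude and period about $\varepsilon_r$. Without noise P2 can copy it, but with noise she cannot determine its sign. See App. D.

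For $r=0$, this game is also an instance of $G^{\rm dyn}_\sigma$ with state $(t,Y_t)$. Hence case (c) is sharp whenever $\log I\le\sigma^{-2/3}$.

### 5.2 Hexner's game

We use the reduced payoff of Hexner (1979), derived also in Ghimire et al. (2025). Here $\theta=\pm1$ is uniform, $T=1$, $\mathcal U=\mathcal V=[-1,1]$, there is no terminal cost, and
$$l_\theta=d_1(t)(u-\theta)^2-d_2(t)(v-\theta)^2$$
with $d_1,d_2$ positive and Lipschitz. Let $t_\ast$ minimize $\Lambda(t)=\int_0^t(d_1-d_2)$. The noiseless value is $\Lambda(t_\ast)$. P1 secures it by playing $0$ before $t_\ast$ and $\theta$ afterwards, which is a tree with two leaves.

We equip P2 with the sensor $y^{(r)}=u$, $r\ge1$, and consider two cases.

- The game is *balanced* if $d_1=d_2$. We then take $t_\ast=0$.
- It is *nondegenerate* if $t_\ast\in(0,1)$ and $\Lambda(t)-\Lambda(t_\ast)\ge c_0(t-t_\ast)^2$ on $[0,1]$ for some $c_0>0$.

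Say that $\eta$ has *at most $N$ plays* if there are $N$ pure strategies such that, against any $v$, the realized control path is produced by one of them. A $K$-stage tree with $I$ prototypes per node has at most $I^K$ plays, even if its prototypes and probabilities depend on the state. In $G^{\rm obs}_\sigma$, define P1's gain from the noise as
$$\Gamma_\sigma(N):=\Lambda(t_\ast)-\inf_{\eta\text{ with at most }N\text{ plays}}\ \sup_\zeta\ \mathbb E_\theta J^\sigma_\theta(\eta,\zeta).$$
The case $N=\infty$ allows all strategies.

**Theorem 5.2.** *For small $\sigma$ and all $2\le N\le\infty$,*
$$\Gamma_\sigma(N)\asymp\begin{cases}\min\{(\sigma^2\log N)^{1/(2r+1)},\ \sigma^{1/(r+1)}\}&\text{in the balanced case},\\[2pt] \min\{(\sigma^2\log N)^{1/(2r+1)},\ \sigma^{4/(4r+3)}\}&\text{in the nondegenerate case}.\end{cases}$$
*The implied constants depend only on $r,d_1,d_2$.*

**Proof sketch.** P1 reveals his type through $K$ small binary splits. Each is worth about $1/K$ per unit time while undetected, and stays undetected for a time $(\sigma^2K)^{1/(2r+1)}$. Conversely, P2 can track any of $N$ plays with total squared error $2\sigma^2\log N$. See App. E.

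**Remarks.** (1) The balanced case shows that one fixed quadratic game attains the exponent $1/(r+1)$ of Thm. 4.1(a).

(2) Take $r=2$ in the nondegenerate case. Revealing at one instant gains at most order $\sigma^{2/5}$, while order $\sigma^{4/11}$ is available. Any fixed share of the latter needs $N\ge\exp(c\sigma^{-2/11})$. A binary tree of depth about $\sigma^{-2/11}$ attains such a share by spreading the revelation over a window of length about $\sigma^{2/11}$. So two prototypes per step remain enough, but the tree no longer collapses to a single split.

## 6 Conclusion

Atomic solutions of noiseless 2p0s1 games remain approximate equilibria under noise, once P2 filters her measurements according to P1's possible costs. For separated games, the error bound is optimal in both the noise level and the number of types. We do not know whether the exponent for coupled controls in Thm. 4.1(b) is optimal. Nor do we know whether the first term of $\varepsilon_r$ survives when P1 also observes P2's sensor noise. The proof of the second term does not use the privacy of that noise.

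## References

- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- P. Cardaliaguet. Differential games with asymmetric information. *SIAM J. Control Optim.*, 2007.
- P. Cardaliaguet. Numerical approximation and optimal strategies for differential games with lack of information on one side. In *Advances in Dynamic Games and Their Applications*, 2009.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.*, 1996.
- T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
- M. Ghimire, L. Zhang, Z. Xu and Y. Ren. Solving football by exploiting equilibrium structure of 2p0s differential games with one-sided information. arXiv:2502.00560, 2025.
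- M. Ghimire, Z. Xu and Y. Ren. Fast strategy solving for the informed player in two-player zero-sum linear-quadratic differential games with one-sided information. arXiv:2605.03112, 2026.
- M. Gomoyunov and D. Serkov. Control with a guide in the guarantee optimization problem under functional constraints on the disturbance. *Trudy Inst. Mat. Mekh. UrO RAN*, 2017.
- Y. Guan, I. Shames and T. Summers. Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information. arXiv:2603.18304, 2026.
- G. Hexner. A differential game of incomplete information. *J. Optim. Theory Appl.*, 1979.
- N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
- A. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.
- J.-F. Mertens. The speed of convergence in repeated games with incomplete information on one side. *Int. J. Game Theory*, 1998.
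- J. Milzman and D. Maity. On type deception in linear-quadratic differential games. arXiv:2606.15435, 2026.
- Yu. Osipov and A. Kryazhimskii. *Inverse Problems for Ordinary Differential Equations: Dynamical Solutions*. Gordon and Breach, 1995.
- A. Souquière. Approximation and representation of the value for some differential games with asymmetric information. *Int. J. Game Theory*, 2010.
- Z. Yu and W. Yue. Linear-quadratic zero-sum stochastic differential game with partial observation. arXiv:2510.24493, 2025.

# Appendix

## A Preliminary Lemmas

Fix a smooth probability density $\varphi$, supported in $(0,1)$ and symmetric about $1/2$. For $\delta>0$, put $\kappa(t)=\varphi(t/\delta)/\delta$. After subtracting a known polynomial, we may assume $y^{(k)}(0)=0$ for $k<r$. At negative times, set $y=0$, $u=0$ and $x=x_0$. Define
$$\bar u=\kappa*u,\qquad s=\sigma\|\kappa^{(r)}\|_1=\|\varphi^{(r)}\|_1\,\sigma\delta^{-r}.$$
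The path $\bar u$ lies in $\mathcal U$ and is $C/\delta$-Lipschitz.

**Lemma A.1 (Whitening).** *Let $A_n$ be finitely many consecutive subintervals of $[0,T]$, of lengths $h_n$. In $G^{\rm obs}_\sigma$, at the right endpoint of $A_n$, P2 can compute*
$$Z_n=\int_{A_n}\kappa*y^{(r)}\,dt+\nu_n .$$
*The $\nu_n$ are independent, have laws $\mathcal N(0,s^2h_n\mathrm{Id})$, and depend only on $B$ and on a private Gaussian vector $\chi$.*

*Proof.* The function $k_n(\tau)=\int_{A_n}\kappa^{(r)}(t-\tau)\,dt$ is smooth and vanishes after $A_n$. Since $\kappa^{(r)}*y=\kappa*y^{(r)}$,
$$\int_0^Tk_n\,dY=\int_{A_n}\kappa*y^{(r)}\,dt+\xi_n,\qquad \xi_n=\sigma\int_0^Tk_n\,dB .$$
For real numbers $a_n$, Young's convolution inequality gives $\sigma^2\|\sum a_nk_n\|_2^2\le s^2\sum a_n^2h_n$. The coordinates of $B$ are independent, so $\operatorname{diag}(s^2h_n\mathrm{Id})-\operatorname{Cov}(\xi)$ is positive semidefinite. P2 draws an independent centered Gaussian $\chi$ with this covariance and adds $\chi_n$ to the $n$-th integral. Then $\nu=\xi+\chi$ has the stated law. ∎

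Next we check that the filter is well defined. Let $L$ be a common Lipschitz constant of the $c_j$. Extend each $c_{n,j}$ to a convex $L$-Lipschitz function on the whole space by $z\mapsto\min_{z'\in\mathcal U}\{c_{n,j}(z')+L|z-z'|\}$. The optimality condition and the subdifferential sum rule give (1), with $|\gamma_{n,j}|\le L$. The admissible pairs $(w,\gamma)$ form a nonempty compact set, whose graph is closed in $(q,\hat x,\hat v)$. So they can be selected in a Borel way.

**Lemma A.2 (Filter regret).** *Let $(\mathcal F_n)$ be a filtration such that the $c_{n,j}$ are $\mathcal F_n$-measurable, and let $h_n\le s^2$. Suppose*
$$O_n=h_nz_n+e_n+\mu_n,$$
*where the three terms are $\mathcal F_{n+1}$-measurable, $z_n\in\mathcal U$ and $|e_n|\le Ch_n$. Suppose that, given $\mathcal F_n$, $\mu_n$ is centered Gaussian with covariance at most $Cs^2h_n\mathrm{Id}$. Set*
$$\mathrm{Reg}_m=\max_{j,\ n\le m}\ \sum_{k<n}h_k\big[c_{k,j}(w_k)-c_{k,j}(z_k)\big].$$
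*Then*
$$\mathbb E\,\mathrm{Reg}_m\le C\Big(\frac{\log Q}{\lambda}+\lambda s^2+\sum_{k<m}\mathbb E|e_k|+\lambda\sum_{k<m}h_k\,\mathbb E\|R_k-R_{k'}\|_\infty\Big).$$

*Proof.* Write $X_k=R_{k+1}-R_k$. By convexity,
$$h_k[c_{k,j}(w_k)-c_{k,j}(z_k)]\le X_{k,j}+\gamma_{k,j}\cdot(e_k+\mu_k).\tag{2}$$
Let $q_k^*=\operatorname{softmax}(\lambda R_k)$. Apply Hoeffding's lemma to the increments of $\lambda^{-1}\log\sum_je^{\lambda R_{k,j}}$. This gives
$$\max_jR_{n,j}\le\frac{\log Q}\lambda+\sum_{k<n}\Big(q^*_k\cdot X_k+\frac\lambda2\|X_k\|_\infty^2\Big),\tag{3}$$
where $\mathbb E\|X_k\|_\infty^2\le C(h_k^2+s^2h_k)\le Cs^2h_k$.

Put $\bar\gamma_k=\sum_jq^*_{k,j}\gamma_{k,j}$. The softmax map satisfies $\|q_k^*-q_k\|_1\le2\lambda\|R_k-R_{k'}\|_\infty$. Hence (1), with $z=z_k$, yields
$$q_k^*\cdot X_k\le C\lambda h_k\|R_k-R_{k'}\|_\infty-\bar\gamma_k\cdot(e_k+\mu_k).\tag{4}$$

After combining (2)–(4), it remains to bound the martingales $W_{n,j}=\sum_{k<n}(\gamma_{k,j}-\bar\gamma_k)\cdot\mu_k$. The process $\sum_j\exp(\lambda W_{n,j}-C\lambda^2s^2t_n)$ is a nonnegative supermartingale starting at $Q$. The probability that it ever exceeds $Qe^a$ is therefore at most $e^{-a}$. Integrating over $a\ge0$ gives
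$$\mathbb E\max_{n,j}W_{n,j}\le(1+\log Q)/\lambda+C\lambda s^2 .\qquad∎$$

## B Proof of Theorem 4.1

**Settings.** Fix a type $i$. All expectations are conditional on it. Choose

- $\delta=\varepsilon$ in case (a);
- $\delta=\sigma^{2/(2r+1)}$ in case (b);
- $\delta=s=\sigma$ in case (c), where no smoothing is used.

In each case $\delta\le\min\{1,C\varepsilon\}$ and $\log Q\le C\log I$. Suppose the grid of $\zeta$ has $K$ intervals. Refine it to a grid $(t_n)$ of mesh $h\le\min\{\delta^2,s^2,\delta/K\}$. Define
$$\Delta(t)=\sup_{\tau\le t}|x_\tau-\hat x_\tau|,\qquad S(t)=\sup_{\tau\le t}\max_j\int_0^\tau\big[c_j(\hat x,w,\hat v)-c_j(x,u,v)\big].$$

**Step 1: the readings.** In case (a), P2 plays $v=\hat v$, and we set $A_n=[t_n,t_{n+1}]$.

In case (b), she plays $v=(\kappa*\hat v)(t_n)$ on step $n$, and $A_n=[t_n+\delta,t_{n+1}+\delta]$. Readings are taken only when $A_n\subset[0,T]$, and the sums below run over those $n$. The index $n'$ is the largest $k$ with $t_k+\delta\le t_n$, or $0$ if there is none. Thus $t_n-t_{n'}\le2\delta$.

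In both cases, let $z_n$ be the average of $\bar u$ over $A_n$, and set
$$O_n=D^+(\hat x_{t_n})\Big[Z_n-\int_{A_n}\int_0^T\kappa(t-\tau)\,b(\hat x_{t_n},v_\tau)\,d\tau\,dt\Big].$$
All times $\tau$ that contribute are within $2\delta$ of $t_n$, so $|x_\tau-\hat x_{t_n}|\le\Delta(t_n)+C\delta$. By A4 and Lemma A.1, $O_n=h_nz_n+e_n+\mu_n$ with $\mu_n=D^+(\hat x_{t_n})\nu_n$ and
$$|e_n|\le Ch_n,\qquad \mathbb E|e_n|\le Ch_n\big(\mathbb E\Delta(t_n)+\delta\big).\tag{5}$$

Let $\mathcal F_n$ be generated by the seeds of $\eta$ and $\zeta$ and by $\nu_0,\dots,\nu_{n-1}$. The play depends on $(B,\chi)$ only through $\nu$. By induction, the play up to the right endpoint of $A_n$ is $\mathcal F_n$-measurable, while $\nu_n$ is independent of $\mathcal F_n$. So Lemma A.2 applies.

In case (c), P2 plays $v=\hat v$. Let $z_n$ be the average of $u$ over step $n$, and set
$$O_n=D^+(\hat x_{t_n})\big[x_{t_{n+1}}-x_{t_n}-h_nb(\hat x_{t_n},v_{t_n})\big].$$
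Let $\mathcal F_n$ be generated by the seeds and by $B$ up to $t_n$, and put $\mu_n=\sigma D^+(\hat x_{t_n})\Sigma(B_{t_{n+1}}-B_{t_n})$. Within step $n$ we have $\mathbb E|x_t-x_{t_n}|\le C\sqrt h\le C\delta$. Thus (5) holds, and Lemma A.2 applies again.

**Step 2: the regret.** We claim that
$$\mathbb E\,\mathrm{Reg}_m\le C\varepsilon+C\int_0^{t_m}\mathbb E\Delta(t)\,dt.\tag{6}$$

Consider case (c), and case (a) when $\varepsilon=(\sigma^2\log I)^{1/(2r+2)}$. There is no delay, and $s\sqrt{\log I}\le C\varepsilon$. Lemma A.2 with $\lambda=\sqrt{\log I}/s$, together with (5), gives (6).

In case (b), $s\asymp\sqrt\delta$. Each coordinate of $R_k-R_{k'}$ is $O(\delta)$ plus a sub-Gaussian variable with variance proxy $Cs^2\delta$. Therefore $\mathbb E\|R_k-R_{k'}\|_\infty\le C\delta\sqrt{\log Q}$. Taking $\lambda=\delta^{-1/2}$ gives (6).

It remains to treat case (a) when $\varepsilon=\sigma^{2/(2r+3)}$. Here P2 uses a simpler rule: $w_n$ is the projection onto $\mathcal U$ of
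$$D^+(\hat x_{t_n})\Big[\int_0^{t_n}\kappa^{(r)}(t_n-\tau)\,dY_\tau-\int_0^{t_n}\kappa(t_n-\tau)\,b(\hat x_{t_n},v_\tau)\,d\tau\Big].$$
This vector differs from $\bar u_{t_n}$ by at most $C(\Delta(t_n)+\delta)$, plus a noise term of mean size at most $C\sigma\|\kappa^{(r)}\|_2\le C\sigma\delta^{-r-1/2}=C\delta$. Also $|z_n-\bar u_{t_n}|\le Ch/\delta\le C\delta$. Hence $\mathbb E|w_n-z_n|\le C(\mathbb E\Delta(t_n)+\delta)$, and (6) follows from the Lipschitz property.

**Step 3: averaging does not raise costs.** We claim that, for all $j$ and $n$,
$$\sum_{k<n}h_k\,c_j(x_{t_k},z_k,\hat v_{t_k})\le\int_0^{t_n}c_j(x,u,v)\,dt+\mathcal E,\tag{7}$$
where $\mathcal E\ge0$ does not depend on $j$ or $n$, and $\mathbb E\mathcal E\le C\delta$.

In case (c), this is Jensen's inequality on each step, with $\mathcal E=C\sum_k\int_{t_k}^{t_{k+1}}|x_t-x_{t_k}|\,dt$.

In case (a), write $c_j=c^1(x,u)+c^2(x,v)$. The $c^2$ terms on the two sides agree up to $Ch$. By Jensen's inequality and the Lipschitz continuity of $x$,
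$$\sum_{k<n}h_kc^1(x_{t_k},z_k)\le\int\omega(\tau)\,c^1(x_\tau,u_\tau)\,d\tau+C\delta,\qquad\omega(\tau)=\int_0^{t_n}\kappa(t-\tau)\,dt .$$
The weight $\omega$ lies in $[0,1]$ and equals $\mathbf 1_{[0,t_n]}$ outside a set of measure $2\delta$. This proves (7).

In case (b), the symmetry of $\varphi$ gives $\bar u_{t+\delta}=\int\kappa(\tau-t)u_\tau\,d\tau$. On step $k$ we have $|z_k-\bar u_{t+\delta}|\le C\delta$. By convexity in $u$, the left side of (7) is at most
$$\int_0^{t_n}\!\!\int\kappa(\tau-t)\,c_j(x_\tau,u_\tau,\hat v_t)\,d\tau\,dt+C\delta .$$
Exchange the integrals and discard $\tau\notin[\delta,t_n]$, at a cost of $C\delta$. By concavity in $v$, the integral over $t$ is at most $c_j(x_\tau,u_\tau,(\kappa*\hat v)(\tau))$. Finally, $|(\kappa*\hat v)(\tau)-v_\tau|\le Ch/\delta\le C\delta$. This proves (7).

**Step 4: closing the loop.** The steps on which $\hat v_{t_k}\ne\hat v_{t_{k-1}}$ have total length at most $Kh\le\delta$. Consequently,
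$$\int_0^{t_n}c_j(\hat x,w,\hat v)\le\sum_{k<n}h_kc_{k,j}(w_k)+C\delta,$$
$$\sum_{k<n}h_kc_{k,j}(z_k)\le\sum_{k<n}h_kc_j(x_{t_k},z_k,\hat v_{t_k})+C\delta+C\int_0^{t_n}\Delta .$$
An incomplete step, and the final steps without readings in case (b), contribute $O(\delta)$. Combining these bounds with (6) and (7),
$$\mathbb ES(t)\le C\varepsilon+C\int_0^t\mathbb E\Delta(\tau)\,d\tau .$$
The list $(c_j)$ contains the coordinates of $\pm f$, so $\Delta(t)\le CS(t)$. In case (c), we add $\sigma\sup_t|B_t|$ to this bound. Gronwall's inequality now gives $\mathbb ES(T)+\mathbb E\Delta(T)\le C\varepsilon$. The virtual cost of type $i$ exceeds its real cost by at most $S(T)+C\Delta(T)$, hence by at most $C\varepsilon$ in expectation.

**Step 5: the virtual play is a play of $G$.** Let $\eta'$ use as its seed the seed of $\eta$ together with $(B,\chi)$. Observing $\hat v$, it simulates $v$, the response $u$ of $\eta$, the signal and the filter, and it plays $w$. The value $w_n$ depends on $\hat v$ only before $t_n$. This is why $c_{n,j}$ was defined using $\hat v_{t_{n-1}}$. So $\eta'$ is a strategy in $G$, and the expected virtual cost is $J_i(\eta',\zeta)$. ∎

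## C Proofs of the Corollaries

**Corollary 4.2.** The lower bound is Thm. 4.1 averaged over types.

For the upper bound, note that P2 can reproduce any noisy strategy in $G$ by drawing $B$ herself. So every $\eta$, viewed as a response to $v$, keeps its guarantee in $G^{\rm obs}_\sigma$. In $G^{\rm dyn}_\sigma$, the same simulation reproduces the controls. By Gronwall's inequality, the noisy and noiseless states differ by at most $C\sigma\sup_t|B_t|$, so the guarantee worsens by at most $C\sigma$.

The guarantees of $\eta$ and $\zeta^\sigma$ are thus within $2\alpha+C\varepsilon$ of each other, which gives the equilibrium claim. ∎

**Corollary 4.3.** Since $l_i\ge\bar l_i$, the lower bound follows from Cor. 4.2 for the convexified game.

For the upper bound, fix a strategy $\eta$ of the convexified game. From $v$, P1 computes the nominal control $u^\circ$ prescribed by $\eta$, and the corresponding nominal paths $x^\circ,y^\circ$. Refine the grid of $\eta$ to mesh $h$. At each grid time, P1 privately draws a control $u$ with conditional mean $u^\circ$, such that $l_i(x^\circ,u,\cdot)$ has conditional mean $\bar l_i(x^\circ,u^\circ,\cdot)$. Such a lottery exists by Carathéodory's theorem and can be selected in a Borel way. By separation, it does not depend on the current $v$.

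The dynamics are affine in $u$, and the $u-u^\circ$ are bounded martingale differences. Since $r\ge1$, the inequalities of Doob and Gronwall give
$$\mathbb E\sup_t\big(|x_t-x_t^\circ|^2+|y_t-y_t^\circ|^2\big)\le Ch,$$
uniformly in P2's strategy $\zeta$. So the real expected cost is within $C\sqrt h$ of the expected convexified cost of $(u^\circ,v)$.

Now change the drift of $Y$ from $y$ to $y^\circ$. By Girsanov's theorem and Pinsker's inequality, this moves the joint law of the seeds and $Y$ by at most $C\sqrt h/\sigma$ in total variation. Under the new law, $(u^\circ,v)$ is the play of $(\eta,\zeta)$ in the convexified noisy game. There $\eta$ keeps its noiseless guarantee. Letting $h\to0$ gives $V_\sigma^+\le\bar V^+$. ∎

## D Proof of Theorem 5.1

Write $\varepsilon=\varepsilon_r(\sigma,I)\le1$. Put
$$M=\min\{\lfloor\log_2I\rfloor,\lceil1/\varepsilon\rceil\},\qquad\delta=\big(M\lceil1/(M\varepsilon)\rceil\big)^{-1}\in[\varepsilon/3,\varepsilon].$$
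We have $\varepsilon^{2r+2}\le\sigma^2\log I$ and $\varepsilon^{2r+2}\le\sigma^2/\varepsilon$. Hence $\delta^{2r+2}\le2\sigma^2M$.

Fix a nonzero smooth $1$-periodic function $\psi$ that vanishes near the integers, with $|\psi|,|\psi^{(r)}|,|\psi^{(r+1)}|\le1$. Split $[0,1]$ into $M$ equal windows. Each contains a whole number of periods $\delta$. Let the type $\theta$ be uniform on $\{\pm1\}^M$. On window $j$, define
$$u^\theta(t)=\theta_j\,\delta\,\psi^{(r)}(t/\delta).$$
This function is $1$-Lipschitz on $[0,1]$. Take $T=1$, $\mathcal U=\mathcal V=[-1,1]$, the clock as the state, $y^{(r)}=u$, no terminal cost, and
$$l_\theta=|u-u^\theta(t)|-|v-u^\theta(t)| .$$

In $G$, either player can play, on each block of length $h$, the average of the opponent's control over the preceding block. By Jensen's inequality, this guarantees $0$ up to $O(h)$. So $V=0$.

In $G^{\rm obs}_\sigma$, let P1 play $u^\theta$. Then $y=\theta_j\delta^{r+1}\psi(t/\delta)$ on window $j$. A sufficient statistic for $\theta_j$ has law $\mathcal N(\theta_j\rho,1)$, where $\rho^2\le\delta^{2r+2}/(\sigma^2M)\le2$. Any guess of $\theta_j$ from the whole path $Y$ therefore fails with probability at least $\Phi(-\sqrt2)$, where $\Phi$ is the standard normal distribution function.

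Use the sign of $v_t\psi^{(r)}(t/\delta)$ as the guess. When it is wrong, $|v_t-u^\theta(t)|\ge|u^\theta(t)|$. The expected payoff is thus at most
$$-\Phi(-\sqrt2)\,\delta\int_0^1|\psi^{(r)}|\le-c\,\varepsilon .$$
Finally, replace $u^\theta$ by a step function that approximates it uniformly. This changes P1's cost, and the law of $Y$ in total variation, by arbitrarily little. ∎

## E Proof of Theorem 5.2

### E.1 A strategy for P1

For an integer $K\ge1$, put $a=K^{-1/2}$ and $\delta=(\sigma^2K)^{1/(2r+1)}$. Suppose $t_\ast+K\delta\le1$.

P1 plays $0$ until $t_\ast$, and then runs $K$ stages of length $\delta$. At stage $k$ he draws a fresh sign, equal to $\theta$ with probability $(1+a)/2$. He plays $\beta_k$, the conditional mean of $\theta$ given the first $k$ signs, where $\beta_0=0$. After the last stage he plays $\theta$. This strategy has at most $2^{K+1}$ plays, and only two if $K=1$.

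At every time, $\theta-u_t$ is orthogonal to $u_t-v_t$. So the expected payoff equals
$$\int_0^1(d_1-d_2)\,\mathbb E(1-u_t^2)\,dt-\int_0^1d_2\,\mathbb E(u_t-v_t)^2\,dt.\tag{8}$$
In the balanced case, the first integral is $0=\Lambda(t_\ast)$. In the nondegenerate case, it is $\Lambda(t_\ast)+O(K^2\delta^2)$, since $d_1-d_2$ is Lipschitz and vanishes at $t_\ast$.

Condition on the first $k-1$ signs, and write $\beta=\beta_{k-1}$. Then $\beta_k=(\beta\pm a)/(1\pm a\beta)$ with probabilities $(1\pm a\beta)/2$. Both probabilities are at least $1/8$. The gap between the two values is
$$\frac{2a(1-\beta^2)}{1-a^2\beta^2}\in[2a(1-\beta^2),\,2a].$$
The same formulas give $\mathbb E\sqrt{1-\beta_{k-1}^2}=(1-a^2)^{(k-1)/2}\ge e^{-1/2}$. By Jensen's inequality, the mean squared gap is at least $ca^2$.

During stage $k$, the two possible outputs differ by at most $2a\delta^r$. Their squared $L^2$ distance, divided by $\sigma^2$, is at most $4a^2\delta^{2r+1}/\sigma^2=4$. So any test between them errs with probability at least an absolute constant. Taking the candidate nearer to $v_t$ as the test gives $\mathbb E(u_t-v_t)^2\ge ca^2$ throughout the stage. The second integral in (8) is therefore at least $cK\delta a^2=c\delta$.

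Put $K_\ast=\sigma^{-1/(r+1)}$ in the balanced case. Then $K\le K_\ast$ implies $K\delta\le1$.

In the nondegenerate case, put $K_\ast=c_1\sigma^{-2/(4r+3)}$ with $c_1$ small. Then $K\le K_\ast$ makes $K^2\delta$ small. So the stages fit in $[t_\ast,1]$, and the $O(K^2\delta^2)$ term is at most half of $c\delta$.

For small $\sigma$ we have $K_\ast\ge1$. The choice
$$K=\min\big\{\lfloor K_\ast\rfloor,\ \max\{1,\lfloor\log_2N\rfloor-1\}\big\}$$
gives $\Gamma_\sigma(N)\ge c(\sigma^2K)^{1/(2r+1)}$. This is the claimed lower bound in both cases.

### E.2 Two responses for P2

Fix $\eta$ and a uniform grid $0=t_0<\dots<t_K=1$. On $[t_k,t_{k+1})$, P2 plays $m_k$, the conditional mean of $\theta$ given the data she has collected by $t_k$. We specify the data below. The $m_k$ are defined inductively, with $m_0=0$.

Put $m_K=\theta$ and $\rho_k=\mathbb E(m_k-m_{k-1})^2$. Then $\sum_k\rho_k=1$ and $\mathbb E(v_t-\theta)^2=\sum_{t_k>t}\rho_k$. So the expected payoff is
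$$\mathcal J=\sum_k\rho_k\Lambda(t_k)+\mathbb E\int_0^1d_1\big[(u-\theta)^2-(v-\theta)^2\big]dt .$$

Let $\tilde u_t$ be either $\bar u_t$ or $\bar u_{t-\delta}$, for a bandwidth $\delta$ to be chosen. As in Step 3 of App. B, replacing $u$ by $\tilde u$ raises the last integral by at most $C\delta$. Moreover,
$$(\tilde u-\theta)^2-(v-\theta)^2\ge2(v-\theta)(\tilde u-v),\qquad \mathbb E[(v-\theta)v]=0 .$$
It follows that
$$\Lambda(t_\ast)-\mathcal J\le C\delta+2\,\mathbb E\int_0^1d_1(\theta-v)\tilde u\,dt-\sum_k\rho_k\big(\Lambda(t_k)-\Lambda(t_\ast)\big).\tag{9}$$

**The bound for arbitrary strategies.** Take $\tilde u=\bar u$ and a grid of step $h\le\min\{s^2,\delta\}$. The data are the variables $Z_k$ of Lemma A.1 for $A_k=[t_{k-1},t_k]$. Since $\nu_k$ is independent of $(\theta,m_{k-1})$,
$$\mathbb E\int_{A_k}(\theta-m_{k-1})\bar u\,dt=\mathbb E[(\theta-m_{k-1})Z_k]=\mathbb E[(m_k-m_{k-1})Z_k]\le2s\sqrt{h\rho_k}.$$
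Freezing $d_1$ on each step costs $Ch$ in total. So the middle term of (9) is at most $C\delta+Cs\sum_k\sqrt{h\rho_k}$.

In the balanced case, the Cauchy–Schwarz inequality bounds (9) by $C(\delta+s)$. Taking $\delta=\sigma^{1/(r+1)}$ makes this $C\delta$.

In the nondegenerate case, (9) is at most
$$C\delta+\sum_k\Big[Cs\sqrt{h\rho_k}-c_0\rho_k\big((t_k-t_\ast)^2+\delta\big)\Big]\le C\delta+\sum_k\frac{Cs^2h}{(t_k-t_\ast)^2+\delta}\le C\Big(\delta+\frac{s^2}{\sqrt\delta}\Big).$$
Taking $\delta=\sigma^{4/(4r+3)}$ makes this $C\delta$.

**The bound for $N$ plays.** By the preceding bound, we may assume $\sigma^2\log N\le1$. Take a grid of step $\delta=1/K\asymp(\sigma^2\log N)^{1/(2r+1)}$, and take $\tilde u_t=\bar u_{t-\delta}$. The data are the whole past of $Y$.

Against this response, each of the $N$ plays $\pi$ defines a bounded output $y^\pi$ adapted to $Y$. Put
$$\mathcal L_t(y)=\exp\Big(\frac1{\sigma^2}\int_0^ty\,dY-\frac1{2\sigma^2}\int_0^ty^2\,d\tau\Big),\qquad\tilde y_t=\frac{\sum_\pi\mathcal L_t(y^\pi)\,y_t^\pi}{\sum_\pi\mathcal L_t(y^\pi)} .$$
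Itô's formula gives $\mathcal L(\tilde y)=N^{-1}\sum_\pi\mathcal L(y^\pi)$. The true output is one of the $y^\pi$, so $\mathcal L_1(y)\le N\mathcal L_1(\tilde y)$. With $e=y-\tilde y$, this reads
$$\frac1\sigma\int_0^1e\,dB+\frac1{2\sigma^2}\int_0^1e^2\,dt\le\log N .$$
Taking expectations gives $\mathbb E\|e\|_2^2\le2\sigma^2\log N$.

Summation by parts yields
$$\int_0^1d_1(\theta-v)\tilde u\,dt=\sum_{k=1}^K(m_k-m_{k-1})\,F_k(y),$$
where
$$F_k(y)=d_1(t_k)P_y(t_k)-\int_0^{t_k}d_1'P_y\,dt,\qquad P_y(t)=(\kappa^{(r-1)}*y)(t-\delta).$$
Indeed, $P_y(t)=\int_0^t\tilde u$, so $F_k(y)=\int_0^{t_k}d_1\tilde u$.

The linear functional $F_k$ reads its argument only up to time $t_{k-1}$. Hence $\mathbb E[(m_k-m_{k-1})F_k(\tilde y)]=0$, and we may replace $y$ by $e$ under the expectation. The values $P_e(t_k)$ involve disjoint time windows. The Cauchy–Schwarz and Young inequalities therefore give
$$\sum_kF_k(e)^2\le C\big(\|\kappa^{(r-1)}\|_2^2+K\|\kappa^{(r-1)}\|_1^2\big)\|e\|_2^2\le C\delta^{1-2r}\|e\|_2^2 .$$
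Since $\sum_k\rho_k=1$, another application of Cauchy–Schwarz bounds (9) by
$$C\delta+C\sigma\delta^{1/2-r}\sqrt{\log N}\le C(\sigma^2\log N)^{1/(2r+1)}.$$
The smaller of the two upper bounds matches the lower bound of App. E.1. ∎
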